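# HERON: Hellinger Trust Regions and the Optimal Oracle Complexity of Smooth Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many loss and gradient evaluations are needed for distributionally robust optimization (DRO) with $n$ smooth convex losses, an arbitrary closed convex uncertainty set, and an arbitrary convex penalty. If $\kappa$ is the primal condition number and $\omega\le\ln n$ is the Kullback–Leibler radius of the set, the minimax complexity is
$$(n+\sqrt{n\kappa})\ln(1/\varepsilon)+n(\omega\kappa)^{1/3}\ln^{2/3}(1/\varepsilon).$$
The first term is the cost of empirical risk minimization and the second is the price of robustness. The upper bound is attained by a new algorithm, HERON, which needs neither a dual penalty nor Lipschitz losses. The lower bound holds for all randomized algorithms. As a special case, we close the gap between the known upper and lower bounds for minimizing the maximum of $n$ smooth convex functions.

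## 1 Introduction

A model may be deployed on a population that weights its training examples differently. DRO guards against such shifts by training against the worst reweighting in a prescribed set:
$$\min_{w\in\mathcal W}\Big[F(w):=\max_{q\in\mathcal Q}\mathcal L(w,q)\Big],\qquad \mathcal L(w,q):=\sum_{i=1}^n q_i\ell_i(w)-\nu D(q)+\frac\mu2\|w\|^2. \tag{1}$$
The losses $\ell_i$ are convex and $L$-smooth, $\mathcal Q$ is a closed convex subset of the probability simplex, and $\nu D$ is a convex penalty, possibly zero. Examples include $f$-divergence DRO, spectral risks such as the conditional value-at-risk (CVaR), and the maximum loss. We count *queries*, each of which returns one pair $(\ell_i(w),\nabla\ell_i(w))$.

When $\mathcal Q=\{\mathbf 1/n\}$, problem (1) is empirical risk minimization (ERM). With $\kappa=L/\mu$, accelerated variance reduction solves it in $O((n+\sqrt{n\kappa})\ln(1/\varepsilon))$ queries (Allen-Zhu, 2018), which is essentially optimal (Woodworth and Srebro, 2016). Sampling is harder in DRO, because each worst-case weight depends on all $n$ losses.

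Mehta, Diakonikolas and Harchaoui (2024a) gave a linearly convergent stochastic method, DRAGO, for every uncertainty set and every strongly convex penalty. With batch size one it uses
$$O\Big(\big(n+\kappa_{\mathcal Q}\kappa+n\sqrt{nG^2/(\mu\nu)}\big)\ln(1/\varepsilon)\Big)$$
queries, where $G$ is the Lipschitz constant of the losses and $\kappa_{\mathcal Q}=n\max_{q\in\mathcal Q}\|q\|_\infty$. This bound diverges as $\nu\to0$. Full-batch prox-linear methods do not depend on $\nu$ or $G$, but they use $O(n\sqrt\kappa\ln(1/\varepsilon))$ queries (Nesterov, 2004; Lan, 2015; Lan and Zhang, 2023). We ask how much sampling can save when nothing is assumed about the strength of the penalty or the shape of the set.

**Contributions.** Suppose $\mathcal Q$ lies in a Kullback–Leibler (KL) ball of radius $\omega$. The radius $\ln\kappa_{\mathcal Q}\le\ln n$ always suffices. Define
$$N(\Lambda):=(n+\sqrt{n\kappa})\,\Lambda+n\,(\omega\kappa\Lambda^2)^{1/3}. \tag{2}$$

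- HERON solves (1) in $\tilde O(N(\ln(1/\varepsilon)))$ queries for every $\nu\ge0$, with no dependence on $G$ (Theorem 2).
- Every randomized algorithm needs this many queries up to logarithmic factors, for all values of $n$, $\kappa$ and $\omega$ and all small $\varepsilon$. The hard instances are spectral risks (Theorem 3).
- For several standard uncertainty sets, DRO costs no more than ERM (Corollary 4).
- The corresponding statements hold for $\mu=0$ (Corollary 5). For the maximum loss, the upper bound matches the lower bound of Carmon et al. (2021).

The method rests on two facts. Weight vectors that are close in Hellinger distance induce the same curvature up to a constant factor, so inside a Hellinger ball DRO reduces to logarithmically many weighted ERM problems. Also, along a suitably damped accelerated method, the squared Hellinger steps of the worst-case weights sum to $O(\omega)$, so the weights rarely reach the boundary of the ball.

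| Method | Setting | Uncertainty set | Queries, up to logarithms |
|---|---|---|---|
| Accelerated prox-linear | $\mu>0$ | any | $n\sqrt\kappa\,\Lambda$ |
| Prospect (Mehta et al., 2024b) | $\mu>0$, $\nu\gtrsim nG^2/\mu$ | spectral | $(n+\kappa_{\mathcal Q}\kappa)\Lambda$ |
| DRAGO (Mehta et al., 2024a) | $\mu,\nu>0$ | any | $(n+\kappa_{\mathcal Q}\kappa+n\sqrt{nG^2/(\mu\nu)})\Lambda$ |
| **HERON, and lower bound** | $\mu>0$, $\nu\ge0$ | any | $(n+\sqrt{n\kappa})\Lambda+n(\omega\kappa\Lambda^2)^{1/3}$ |
| Accelerated prox-linear | $\mu=0$ | any | $n\sqrt K$ |
| Carmon and Hausler (2022) | $\mu=0$ | $f$-divergence ball | $n(GR/\varepsilon)^{2/3}+n^{3/4}(GR/\varepsilon+\sqrt K)$ |
| Carmon et al. (2024) | $\mu=0$ | simplex | $nK^{1/3}+(GR/\varepsilon)^2$ |
| **HERON, and lower bound** | $\mu=0$, $\nu\ge0$ | any | $n+\sqrt{nK}+n(\omega K)^{1/3}$ |

**Table 1: Query complexity of smooth DRO.** Here $R$ bounds the initial distance to a minimizer, $K=LR^2/\varepsilon$, and $\Lambda$ is of order $\ln(1/\varepsilon)$. The lower bounds are over all sets of KL radius $\omega$.

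## 2 The HERON Algorithm

We now describe **He**llinger **R**egion **O**ptimizatio**n** (HERON).

**Notation & Terminology.** Norms are Euclidean unless marked, and vector inequalities are coordinatewise. Write $\ell=(\ell_1,\dots,\ell_n)$. For a vector of functions $f$, let $f^v(u)=f(v)+\nabla f(v)(u-v)$ be its linearization at $v$. The squared Hellinger distance is $\mathrm H^2(q,p)=\sum_i(\sqrt{q_i}-\sqrt{p_i})^2$. It satisfies $\mathrm H^2(q,p)\le\mathrm{KL}(q\|p)$.

Fix a probability vector $\bar q$, usually $\mathbf 1/n$, with $\mathrm{KL}(q\|\bar q)\le\omega$ on $\mathcal Q$. For $l\in\mathbb R^n$ and a temperature $\eta>0$, define
$$h(q;l,\eta):=\langle q,l\rangle-\nu D(q)+\eta\big(\omega-\mathrm{KL}(q\|\bar q)\big),\qquad \mathsf q(l,\eta):=\arg\max_{q\in\mathcal Q}h(q;l,\eta).$$
The function $h$ is affine in $(l,\eta)$, and its last term lies in $[0,\eta\omega]$. Finally, the prox-linear step from $v$ is
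$$\mathrm{PL}(v):=\arg\min_{w\in\mathcal W}\ \max_{q\in\mathcal Q}\{\langle q,\ell^v(w)\rangle-\nu D(q)\}+\frac\mu2\|w\|^2+\frac L2\|w-v\|^2 .$$
Its objective lies between $F$ and $F+\frac L2\|\cdot-v\|^2$. Writing $w_\star$ for the minimizer of (1) and $F_\star$ for the minimum, we get
$$F(\mathrm{PL}(v))-F_\star\le\tfrac L2\|v-w_\star\|^2. \tag{3}$$

**Algorithm Description.** The state is a tuple $s=(x,z,l,\eta)$. It consists of a solution $x$, a momentum point $z$, a table of upper bounds $l\ge\ell(x)$, and a temperature. The current weights are $p=\mathsf q(l,\eta)$. Each iteration confines the adversary to the trust region
$$\mathcal B=\{q\in\mathcal Q:\mathrm H^2(q,p)\le\delta\}$$
and takes an accelerated proximal step against this weaker adversary. That is, it approximately minimizes over $u\in\mathcal W$ the function
$$V(u):=\max_{q\in\mathcal B}h\big(q;\ \ell((1-\tau)x+\tau u),\ (1-\tau)\eta\big)+\frac{\tau\mu}2\|u\|^2+\frac{(1-\tau)\mu}2\|u-z\|^2. \tag{4}$$
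The resulting proposal may be poor against the full adversary. We therefore move toward it only to a point where the full adversary's response lies in $\mathcal B$.

> **Algorithm 1 (HERON).** Input: $w_0$, $R$, accuracy $\varepsilon$, failure probability $\pi$. Set
> $$\Lambda=\ln\frac{6LR^2}{\varepsilon},\qquad \tau=\min\Big\{\frac12,\Big(\frac{\Lambda}{\omega\kappa}\Big)^{1/3}\Big\},\qquad \delta=\frac1{\kappa\tau^2},\qquad T=\Big\lceil\frac{13\Lambda}{\tau}\Big\rceil .$$
> Initialize $x=\mathrm{PL}(w_0)$, $z=w_0$, $l=\ell(x)$ and $\eta=LR^2/\omega$. Repeat $T$ times:
>
> 1. **Local solve.** Set $p=\mathsf q(l,\eta)$. Compute an approximate minimizer $\hat u$ of (4) by the method of Lemma 8, started at $z$, with $\rho=3$ and $\xi=\pi/(200T^2)$.
> 2. **Proposal.** Set $\hat x=(1-\tau)x+\tau\hat u$ and $\hat s=(\hat x,\hat u,\ell(\hat x),(1-\tau)\eta)$.
> 3. **Damping.** Write $(x_\gamma,z_\gamma,l_\gamma,\eta_\gamma)=(1-\gamma)s+\gamma\hat s$. If $\mathsf q(l_{1/2},\eta_{1/2})\in\mathcal B$, take $\gamma=1/2$ (a *long* step). Otherwise take any $\gamma\in(0,1/2)$ with $\mathrm H^2(\mathsf q(l_\gamma,\eta_\gamma),p)=\delta$ (a *short* step).
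> 4. **Update.** Set $s\leftarrow(1-\gamma)s+\gamma\hat s$.
>
> Return $x$.

The value of $\gamma$ in a short step exists because $\mathsf q$ is continuous (Lemma 6). Finding it takes no queries, since the table $l_\gamma$ is obtained by interpolation.

**Computational Complexity.** An iteration uses $\tilde O(n+\tau\sqrt{n\kappa})$ queries. As is usual for prox-linear methods, we assume that convex problems built from stored values and gradients are solved exactly. These are the maximizations defining $\mathsf q$, the step $\mathrm{PL}$, and similar bilinear saddle problems over $\mathcal B$ inside the local solver. They cost more arithmetic than a step of DRAGO. Our optimality claims concern queries, not running time.

## 3 Theoretical Analysis

**Convergence Analysis.** Algorithms know $\mathcal W$, $\mathcal Q$, $\nu D$ and the constants below. They may query any loss at any point of $\mathcal W$, and they output a point of $\mathcal W$.

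**Assumption 1.** The losses $\ell_1,\dots,\ell_n:\mathbb R^d\to\mathbb R$ are convex and $L$-smooth, with $n\ge2$ and $L\ge\mu>0$. The set $\mathcal W$ is closed and convex, and $w_0\in\mathcal W$ satisfies $\|w_0-w_\star\|\le R$. The set $\mathcal Q$ is a nonempty closed convex subset of the simplex, on which $\mathrm{KL}(\cdot\|\bar q)\le\omega$ for some $\omega\in(0,\ln n]$. The function $D:\mathcal Q\to\mathbb R$ is convex and lower semicontinuous, and $\nu\ge0$.

**Theorem 2 (Upper bound).** *Under Assumption 1, let $\varepsilon\in(0,\mu R^2]$, $\pi\in(0,1/2]$ and $\Lambda=\ln(6LR^2/\varepsilon)$. With probability at least $1-\pi$, Algorithm 1 returns $x$ with $F(x)-F_\star\le\varepsilon$. It makes*
$$O\big(N(\Lambda)\,\ln(2\kappa)\,\ln(n\kappa\Lambda/\pi)\big)$$
*queries, where $N$ is defined in (2).*

**Theorem 3 (Lower bound).** *Let $n\ge2$, $L\ge\mu>0$, $R>0$, $\omega\in(0,\ln n]$ and $0<\varepsilon\le\mu R^2/500$. Put $\Lambda_0=\ln(\mu R^2/\varepsilon)$. There are a dimension $d$, a spectral risk uncertainty set, and a distribution over losses satisfying Assumption 1 with $\mathcal W=\{\|w\|\le R\}$, $w_0=0$, $\bar q=\mathbf 1/n$ and $\nu=0$, such that the following holds. Any randomized algorithm that makes at most*
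$$\frac{N(\Lambda_0)}{1536\ln n}$$
*queries returns $\hat w$ with $F(\hat w)-F_\star>\varepsilon$ with probability at least $1/2$.*

Since $\Lambda=\Lambda_0+\ln(6\kappa)$, the two bounds agree up to a polynomial in $\ln(n\kappa\Lambda/\pi)$. From now on $\tilde O$ hides only such factors. In particular, the power $2/3$ on $\ln(1/\varepsilon)$ is sharp.

The price of robustness disappears in several common cases.

**Corollary 4 (DRO at the cost of ERM).** *In the setting of Theorem 2, $\tilde O((n+\sqrt{n\kappa})\Lambda)$ queries suffice in each of the following cases.*

*(a) $\omega=O(1/n)$. This covers KL and $\chi^2$ balls of radius $O(1/n)$.*

*(b) For some known probability vector $p$ and some $\rho=O(1)$, every $q\in\mathcal Q$ satisfies $p/\rho\le q\le\rho p$. This covers spectral risks whose largest and smallest weights have bounded ratio.*

*Moreover, if $\nu>0$ and $D$ is $1$-strongly convex, then for every $\mathcal Q$ it suffices to make $\tilde O\big((n+\sqrt{n\kappa})\Lambda+N(\Lambda_\nu)\big)$ queries, where $\Lambda_\nu=\ln(6\kappa+12n^4LR^2/\nu)$.*

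The last statement covers the setting of DRAGO. There the linear rate is that of ERM, and $\nu$ enters only through a logarithm in an additive term.

**Corollary 5 (Unregularized objectives).** *Let $\mu=0$, suppose that some minimizer lies within $R$ of $w_0$, and keep the rest of Assumption 1. For $K=LR^2/\varepsilon\ge1000$, the minimax number of queries needed to reach accuracy $\varepsilon$ with probability $2/3$ is*
$$n+\sqrt{nK}+n(\omega K)^{1/3}$$
*up to factors polynomial in $\ln(nK)$.*

The exponent $1/3$ comes from the following balance. In (4), the losses are $L\tau^2$-smooth as functions of $u$. A change of weights within $\mathcal B$ alters the curvature by a constant factor plus $O(L\tau^2\delta)$, and the regularizer absorbs this additive error when $\delta=1/(\kappa\tau^2)$. The method needs about $\Lambda/\tau$ long steps. It takes $O(\omega/\delta)=O(\omega\kappa\tau^2)$ short steps. These counts are equal at $\tau^3=\Lambda/(\omega\kappa)$. Appendix B proves the upper bounds and Appendix C proves Theorem 3.

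## 4 Conclusion

Among smooth DRO problems of KL radius $\omega$, robustness costs $n(\omega\kappa)^{1/3}\ln^{2/3}(1/\varepsilon)$ queries beyond ERM, up to logarithmic factors. Two questions remain open. The first is whether this query count can be attained with arithmetic as cheap as that of DRAGO. The second is the complexity of individual uncertainty sets. Our lower bound is for the hardest set of a given radius, and Corollary 4(b) shows that some sets are easier. We do not know whether $\kappa_{\mathcal Q}=O(1)$ alone implies the ERM rate.

# Appendix

## A Comparisons to Existing Literature

**Stochastic primal-dual methods.** Prospect, DRAGO and the later methods of Mehta et al. (2025) alternate inexpensive primal and dual updates. Their linear rates require $\nu>0$ and depend polynomially on the strength of the coupling. HERON handles the linear part of the coupling exactly, which removes both restrictions. The earlier bounds can be smaller than (2) when $\nu$ is large. This is consistent with Theorem 3, which concerns guarantees that are uniform in $\nu$.

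**Prox-linear methods.** Linearizing the losses inside the maximum is due to Nesterov (2004, Section 2.3), and was extended by Lan (2015). Lan and Zhang (2023) prove that $\sqrt\kappa\ln(1/\varepsilon)$ communication rounds are optimal for (1), where a round accesses every loss. To our knowledge, no earlier method improves on the resulting query count for arbitrary sets without using $\nu$, $G$ or the dimension.

**Ball acceleration.** For the maximum loss with $L\le G^2/\varepsilon$, Carmon et al. (2021) proved a lower bound of order $nK^{1/3}+\sqrt{nK}$. Carmon et al. (2024) obtained the upper bound $\tilde O(nK^{1/3}+(GR/\varepsilon)^2)$, which is optimal for large $n$, and proposed adding variance reduction as future work. Corollary 5 matches the lower bound for every $n$. For example, when $G=L=R=1$ and $n=1/\varepsilon$, it improves the best of the earlier bounds from $\varepsilon^{-3/2}$ to $\varepsilon^{-4/3}$. Those methods confine the primal variable to a ball and exploit the product form of the softmax. Ours confines the dual variable, and uses only convexity of $\mathcal Q$.

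**Borrowed ingredients.**

- Step (4) is an accelerated proximal point step (Güler, 1992), in a form close to that of Carmon et al. (2024).
- Damping by a convex combination appears in Carmon et al. (2022).
- Smoothing with a decreasing temperature follows Nesterov (2005) and Tran-Dinh et al. (2018). Lemma 6 is a version of the Pythagorean inequality of Csiszár (1975).
- Lemma 8 adapts the relatively smooth gradient method (Bauschke et al., 2017; Lu et al., 2018).
- The lower bound uses Nesterov's chain, the flattened links of Woodworth and Srebro (2016), and the device of hiding each link in one random loss from Carmon et al. (2021).

## B Convergence Analysis of HERON

### B.1 Overview

For a state $s=(x,z,l,\eta)$ and $q\in\mathcal Q$, define
$$\Phi(s;q):=h(q;l,\eta)+\frac\mu2\|x\|^2+\frac\mu2\|z-w_\star\|^2-F_\star,\qquad \Phi(s):=\max_{q\in\mathcal Q}\Phi(s;q).$$
For fixed $q$, the function $\Phi(\cdot\,;q)$ is convex in $s$. The conditions $x,z\in\mathcal W$, $l\ge\ell(x)$ and $\eta>0$ define a convex set of states. This set contains the initial state and every proposal, hence every iterate. On it,
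$$\Phi(s)\ge F(x)-F_\star+\frac\mu2\|z-w_\star\|^2\ge0. \tag{5}$$
We first show that (4) can be solved at the cost of ERM. We then show that the ratio $\Phi/\eta$, which starts at $O(\omega)$, pays for all movement of the weights.

### B.2 Technical Lemmas

**Lemma 6 (Stability of the weights).** *Let $\eta>0$ and $p=\mathsf q(l,\eta)$. For all $q\in\mathcal Q$,*
$$h(q;l,\eta)\le h(p;l,\eta)-\eta\,\mathrm H^2(q,p).$$
*The map $\mathsf q$ is well defined and continuous on $\mathbb R^n\times(0,\infty)$.*

*Proof.* The function $h=h(\cdot\,;l,\eta)$ is upper semicontinuous and strictly concave on a compact convex set, so it has a unique maximizer. For $a\in(0,1)$ let $q_a=(1-a)p+aq$. Expanding the logarithms gives
$$(1-a)\mathrm{KL}(p\|\bar q)+a\,\mathrm{KL}(q\|\bar q)-\mathrm{KL}(q_a\|\bar q)=(1-a)\mathrm{KL}(p\|q_a)+a\,\mathrm{KL}(q\|q_a)\ge a\,\mathrm H^2(q,q_a).$$
Therefore $h(p)\ge h(q_a)\ge(1-a)h(p)+ah(q)+a\eta\,\mathrm H^2(q,q_a)$. Rearrange, divide by $a$, and let $a\to0$.

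For continuity, let $p'=\mathsf q(l',\eta')$ and add the inequalities for the two parameter pairs. This gives $(\eta+\eta')\mathrm H^2(p,p')\le2\|l-l'\|_\infty+\omega|\eta-\eta'|$. ∎

In the next two lemmas, $f=(f_1,\dots,f_n)$ has convex $\beta$-smooth components. For a probability vector $q$, let
$$\Delta_q(u,v):=\langle q,f(u)-f^v(u)\rangle+\frac\mu2\|u-v\|^2 .$$
This is the Bregman divergence of $\langle q,f\rangle+\frac\mu2\|\cdot\|^2$.

**Lemma 7 (Close weights give comparable curvature).** *If $\beta\,\mathrm H^2(q,p)\le\mu$, then $\frac13\Delta_p\le\Delta_q\le3\Delta_p$.*

*Proof.* Each entry of $r=f(u)-f^v(u)$ lies in $[0,\frac\beta2\|u-v\|^2]$, and $q_i\le2p_i+2(\sqrt{q_i}-\sqrt{p_i})^2$. Hence $\langle q,r\rangle\le2\langle p,r\rangle+\mu\|u-v\|^2$, so $\Delta_q\le3\Delta_p$. Exchange $p$ and $q$ for the other bound. ∎

We use one external result.

**Fact** (Allen-Zhu, 2018, Theorem 2.1). *Consider the average of $m$ convex $L'$-smooth functions plus a closed $\sigma$-strongly convex function $\Psi$. For $\vartheta\le1/2$, Katyusha reduces the expected suboptimality to $\vartheta$ times its initial value using $O((m+\sqrt{mL'/\sigma})\ln(1/\vartheta))$ component gradients and proximal steps on $\Psi$.*

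Its query points are convex combinations of the starting point and outputs of proximal steps, so they lie in $\operatorname{dom}\Psi$.

**Lemma 8 (Local solver).** *Let $\mathcal B$ be a nonempty compact set of probability vectors, let $\chi:\mathcal B\to\mathbb R$ be upper semicontinuous, let $c\in\mathbb R^d$, and define*
$$V(u)=\max_{q\in\mathcal B}\{\langle q,f(u)\rangle+\chi(q)\}+\frac\mu2\|u-c\|^2,\qquad u_\star=\arg\min_{\mathcal W}V .$$
*Suppose a known probability vector $p$ and a number $\rho\ge2$ satisfy $\Delta_p/\rho\le\Delta_q\le\rho\Delta_p$ for all $q\in\mathcal B$. Put $k=1+\beta/\mu$. Given $z\in\mathcal W$ and $\xi\in(0,1]$, one can find $\hat u\in\mathcal W$ with*
$$\mathbb E\,V(\hat u)-V(u_\star)\le\xi\mu\|z-u_\star\|^2$$
*using $O\big(\rho^2(n+\sqrt{nk})\ln(\rho k)\ln(\rho k/\xi)\big)$ queries to the $f_i$.*

*Proof.* Write $\Delta=\Delta_p$, $g=\rho^{-2}$ and $\zeta=g^2/(64k^2)$. The generator $\varphi=\langle p,f\rangle+\frac\mu2\|\cdot\|^2$ of $\Delta$ is $\mu$-strongly convex and $k\mu$-smooth.

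*Step 1: an exact step.* Fix $v\in\mathcal W$. Let $V_v$ be obtained from $V$ by linearizing both $f$ and the quadratic at $v$. It is a maximum of affine functions, so it is convex. For each $q$, the linearization removes exactly $\Delta_q(\cdot,v)$. Hence the model $M:=V_v+\rho\Delta(\cdot,v)$ satisfies
$$V\le M\le V+(\rho-1/\rho)\Delta(\cdot,v). \tag{6}$$
Let $v^+$ minimize $M$ over $\mathcal W$. Since $M-\rho\varphi$ is convex, $M(u_\star)\ge M(v^+)+\rho\Delta(u_\star,v^+)$. Also $M(v^+)\ge V(u_\star)$. Together with (6), these give
$$\Delta(u_\star,v^+)\le(1-g)\Delta(u_\star,v). \tag{7}$$
It follows that
$$\mu\|v-v^+\|^2\le2\mu\|v-u_\star\|^2+2\mu\|v^+-u_\star\|^2\le8\Delta(u_\star,v).$$

*Step 2: minimizing the model is an ERM problem.* Query all $f_i$ at $v$. On $\mathcal W$ we have $M=\rho\langle p,f\rangle+\Psi$, where
$$\Psi=V_v-\rho\langle p,f^v\rangle+\tfrac{\rho\mu}2\|\cdot-v\|^2,$$
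extended by $+\infty$ outside $\mathcal W$. The function $\Psi$ is closed and $\rho\mu$-strongly convex. It is now known, so its proximal steps need no queries.

Let $v'$ minimize $\rho\langle p,f^v\rangle+\Psi+\frac{\rho\beta}2\|\cdot-v\|^2$. As in (3),
$$M(v')-M(v^+)\le\tfrac{\rho\beta}2\|v-v^+\|^2 .$$
Split each nonzero term $p_if_i$ into $\lceil np_i\rceil$ equal parts. This writes $\rho\langle p,f\rangle$ as an average of at most $2n$ convex $2\rho\beta$-smooth functions. Run Katyusha from $v'$ with $\vartheta=\zeta/(\rho k)$. After $O((n+\sqrt{nk})\ln(\rho k))$ queries it returns $\hat v\in\mathcal W$ with
$$\mu\,\mathbb E\|\hat v-v^+\|^2\le\mathbb E\,M(\hat v)-M(v^+)\le\zeta\mu\|v-v^+\|^2\le8\zeta\Delta(u_\star,v). \tag{8}$$
The first inequality holds because $M$ is $2\mu$-strongly convex.

*Step 3: the inexact step also contracts.* The three-point identity gives
$$\Delta(u_\star,\hat v)=\Delta(u_\star,v^+)+\Delta(v^+,\hat v)+\langle\nabla\varphi(v^+)-\nabla\varphi(\hat v),\,u_\star-v^+\rangle .$$
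Put $a=\|\hat v-v^+\|$. The second term is at most $k\mu a^2/2$. By Young's inequality the third is at most
$$k\mu a\|u_\star-v^+\|\le\frac{g\mu}4\|u_\star-v^+\|^2+\frac{k^2\mu a^2}g\le\frac g2\Delta(u_\star,v^+)+\frac{k^2\mu a^2}{g}.$$
Using (7) and (8),
$$\mathbb E\,\Delta(u_\star,\hat v)\le\Big(1-\frac g2+\frac{16k^2\zeta}{g}\Big)\Delta(u_\star,v)=\Big(1-\frac g4\Big)\Delta(u_\star,v).$$
Moreover, (6), (8) and $M(v^+)\le M(u_\star)$ give
$$\mathbb E\,V(\hat v)-V(u_\star)\le(\rho-1/\rho+8\zeta)\Delta(u_\star,v)\le\rho\Delta(u_\star,v).$$

Apply the map $v\mapsto\hat v$ a total of $j$ times, starting from $z$. The expected suboptimality is at most $\rho(1-g/4)^{j-1}\frac{k\mu}2\|z-u_\star\|^2$. So $j=O(\rho^2\ln(\rho k/\xi))$ suffices. ∎

The guarantee in Lemma 8 depends on the initial distance and not on the initial function value. This is why no Lipschitz constant appears, even inside a logarithm.

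### B.3 Proof of Main Result

**Lemma 9 (One-step progress).** *Consider an iteration that moves from $s$ to $s^+$, with weights $p$ and $p^+=\mathsf q(l^+,\eta^+)$. Let $u_\star$ minimize (4), and let $\alpha\in(0,1]$. Suppose that*
$$\mathrm{err}:=V(\hat u)-V(u_\star)\le\frac{\alpha\mu}{200}\|z-u_\star\|^2. \tag{9}$$
*Then*
$$\frac{\Phi(s^+)}{\eta^+}\le(1+\alpha)\frac{\Phi(s)}{\eta}-\frac12\mathrm H^2(p^+,p).$$

*Proof.* *Step 1: progress against the restricted adversary.* Convexity and $l\ge\ell(x)$ give $\ell((1-\tau)x+\tau w_\star)\le(1-\tau)l+\tau\ell(w_\star)$. Hence, for all $q\in\mathcal Q$,
$$h\big(q;\ell((1-\tau)x+\tau w_\star),(1-\tau)\eta\big)+\frac{\tau\mu}2\|w_\star\|^2\le(1-\tau)h(q;l,\eta)+\tau\mathcal L(w_\star,q).$$
Since $V$ is $\mu$-strongly convex, it follows that
$$V(u_\star)+\frac\mu2\|u_\star-w_\star\|^2\le V(w_\star)\le(1-\tau)h(p;l,\eta)+\tau F_\star+\frac{(1-\tau)\mu}2\|z-w_\star\|^2 .$$
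Next, $\|\hat x\|^2\le(1-\tau)\|x\|^2+\tau\|\hat u\|^2$. So for every $q\in\mathcal B$,
$$\Phi(\hat s;q)\le V(\hat u)-\frac{(1-\tau)\mu}2\|\hat u-z\|^2+\frac{(1-\tau)\mu}2\|x\|^2+\frac\mu2\|\hat u-w_\star\|^2-F_\star .$$
Combine the last two displays and use $\tau\le1/2$. This gives $\Phi(\hat s;q)\le(1-\tau)\Phi(s)+E$ for all $q\in\mathcal B$, where
$$E=\mathrm{err}+\frac\mu2\big(\|\hat u-w_\star\|^2-\|u_\star-w_\star\|^2\big)-\frac\mu4\|\hat u-z\|^2 .$$

*Step 2: the error term.* Let $a=\|\hat u-u_\star\|$, $b=\|u_\star-z\|$ and $c=\|z-w_\star\|$. Then $\|u_\star-w_\star\|\le b+c$ and $\|\hat u-z\|^2\ge b^2/2-a^2$. Therefore
$$E\le\mathrm{err}+\mu\Big(ab+ac+\frac34a^2-\frac{b^2}8\Big).$$
Now use $ab\le b^2/16+4a^2$ and $ac\le\alpha c^2/2+a^2/(2\alpha)$, together with the strong convexity bound $\mu a^2\le2\,\mathrm{err}$. We obtain
$$E\le\frac{\alpha\mu c^2}2+\frac{12\,\mathrm{err}}\alpha-\frac{\mu b^2}{16}\le\alpha\Phi(s),$$
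where the last step uses (5) and (9). Thus
$$\Phi(\hat s;q)\le(1-\tau+\alpha)\Phi(s)\qquad\text{for all }q\in\mathcal B. \tag{10}$$

*Step 3: damping.* The maximum defining $\Phi(s^+)$ is attained at $p^+$, and the choice of $\gamma$ ensures that $p^+\in\mathcal B$. Convexity in the state, Lemma 6 and (10) give
$$\begin{aligned}\Phi(s^+)=\Phi(s^+;p^+)&\le(1-\gamma)\Phi(s;p^+)+\gamma\Phi(\hat s;p^+)\\&\le(1-\gamma\tau+\gamma\alpha)\Phi(s)-(1-\gamma)\,\eta\,\mathrm H^2(p^+,p).\end{aligned}$$
Since $\gamma\le1/2\le1-\gamma\tau$, we have $1-\gamma\tau+\gamma\alpha\le(1-\gamma\tau)(1+\alpha)$. Dividing by $\eta^+=(1-\gamma\tau)\eta\le\eta$ proves the lemma. ∎

**Proof of Theorem 2.**

*The local solves succeed.* The function (4) has the form required by Lemma 8, with $f(u)=\ell((1-\tau)x+\tau u)$, $\beta=L\tau^2$ and $c=(1-\tau)z$. Since $\beta\delta=\mu$, Lemma 7 supplies the hypothesis with $\rho=3$. Take $\alpha=1/T$. Conditionally on the past, Markov's inequality shows that (9) fails in a given iteration with probability at most $200T\xi=\pi/T$. So with probability at least $1-\pi$ it holds in all iterations. We work on this event.

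*The weights move little.* By (3),
$$\Phi(s_0)\le\tfrac12LR^2+\eta_0\omega+\tfrac12\mu R^2\le2LR^2=2\omega\eta_0 .$$
Iterating Lemma 9 and using $(1+1/T)^T\le e$ gives
$$\frac{\Phi(s_T)}{\eta_T}+\frac12\sum_{t=1}^T\mathrm H^2(p_t,p_{t-1})\le2e\,\omega. \tag{11}$$

*Many steps are long.* Every short step contributes $\delta$ to the sum in (11), and $\Phi(s_T)\ge0$. So the number of short steps is at most
$$4e\omega/\delta\le11\omega\kappa\tau^2\le11\Lambda/\tau .$$
At least $2\Lambda/\tau$ steps are therefore long. Each long step multiplies $\eta$ by $1-\tau/2$, and no step increases $\eta$. Hence $\eta_T\le\eta_0e^{-\Lambda}$. By (5) and (11),
$$F(x_T)-F_\star\le\Phi(s_T)\le2e\,\omega\eta_0e^{-\Lambda}=2eLR^2e^{-\Lambda}\le\varepsilon .$$

*Counting queries.* Initialization uses $2n$ queries and each proposal uses $n$. In Lemma 8 we have $k=1+\kappa\tau^2$, so an iteration uses
$$O\big((n+\tau\sqrt{n\kappa})\ln(2\kappa)\ln(\kappa T/\pi)\big)$$
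queries. Finally, $T\le14\Lambda/\tau$ and $\Lambda/\tau\le2\Lambda+(\omega\kappa\Lambda^2)^{1/3}$. Hence $T(n+\tau\sqrt{n\kappa})=O(N(\Lambda))$ and $\ln T=O(\ln(n\kappa\Lambda))$. ∎

### B.4 Proof of Corollary 4

For (a), note that $n(\kappa\Lambda^2/n)^{1/3}=n^{1/3}(\sqrt{n\kappa}\,\Lambda)^{2/3}\le n+\sqrt{n\kappa}\,\Lambda$, and that $\mathrm{KL}\le\chi^2$.

For (b), we may assume $\rho\ge2$. Apply Lemma 8 directly with $f=\ell$, $\mathcal B=\mathcal Q$, $V=F$, $z=w_0$ and $\xi=\pi\varepsilon/(\mu R^2)$. Then use Markov's inequality.

For the last statement, the minimax theorem gives $q_\star\in\mathcal Q$ with $\mathcal L(\cdot,q_\star)\ge F_\star$ on $\mathcal W$. We run HERON twice, each time with failure probability $\pi/2$.

The first run finds $w$ with $F(w)-F_\star\le\min\{\mu R^2,\nu/(2n^4)\}$, using $\tilde O(N(\Lambda_\nu))$ queries. With $n$ more queries, compute the maximizer $p$ of $\mathcal L(w,\cdot)$. Strong concavity gives
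$$\frac\nu2\|p-q_\star\|^2\le\mathcal L(w,p)-\mathcal L(w,q_\star)\le F(w)-F_\star\le\frac{\nu}{2n^4}.$$
So $q_\star$ belongs to $\mathcal Q'=\{q\in\mathcal Q:q\le p+n^{-2}\mathbf 1\}$. This set has KL radius at most $\ln(1+1/n)\le1/n$ about $(p+n^{-2}\mathbf 1)/(1+1/n)$.

Let $F'$ be the objective with $\mathcal Q'$ in place of $\mathcal Q$. Then $F_\star\le\mathcal L(\cdot,q_\star)\le F'\le F$, so $w_\star$ also minimizes $F'$. The second run minimizes $F'$ to accuracy $\varepsilon/\kappa$. By (a), and since $\ln\kappa\le\Lambda$, this takes $\tilde O((n+\sqrt{n\kappa})\Lambda)$ queries. By strong convexity its output $w'$ satisfies $\frac L2\|w'-w_\star\|^2\le\varepsilon$. Return $\mathrm{PL}(w')$, computed with the original set $\mathcal Q$, and apply (3). ∎

### B.5 Modification for Unregularized Objectives

*Proof of Corollary 5.* Translate so that $w_0=0$, and add $\frac\mu2\|w\|^2$ with $\mu=\varepsilon/R^2$. The regularized minimizer has norm at most $R$, and $\kappa=K$. A point that is $\varepsilon/2$-suboptimal for the regularized problem is $\varepsilon$-suboptimal for the original one. Theorem 2 then gives the upper bound.

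For the lower bound, take the instances of Theorem 3 with smoothness $L/2$ and $\mu=500\varepsilon/R^2\le L/2$. Move $\frac\mu2\|w\|^2$ into each loss. Since the weights sum to one, $F$ is unchanged. The new losses are $L$-smooth, and $\kappa=K/1000$. ∎

## C Proof of the Lower Bound

We prove Theorem 3. By rescaling, assume $R=\mu=1$. Then $L=\kappa$ and $\varepsilon=e^{-\Lambda_0}\le1/500$.

### C.1 The Hard Instances

Define
$$\theta=\frac{\omega}{\ln n},\qquad X=\max\Big\{\frac{\Lambda_0}{\ln n},\ \sqrt{\frac\kappa n}\,\Lambda_0,\ (\theta\kappa\Lambda_0^2)^{1/3}\Big\},\qquad J=\Big\lceil\frac X{16}\Big\rceil,\qquad k=\min\{2J,n\}.$$
Each of the three terms of $N(\Lambda_0)$ is at most $2nX\ln n$. Hence $N(\Lambda_0)/(1536\ln n)\le nX/256\le nJ/16$. It therefore suffices to defeat algorithms that make at most $nJ/16$ queries.

**The uncertainty set.** Let
$$\mathcal Q=\big\{(1-\theta)\mathbf 1/n+\theta q':\ q'\text{ is a probability vector with }\|q'\|_\infty\le1/k\big\}.$$
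This is the spectral risk that mixes the mean with the average of the $k$ largest losses. By convexity, $\mathrm{KL}(q\|\mathbf 1/n)\le\theta\ln n=\omega$ on $\mathcal Q$. If $l\ge0$ has at most $k$ nonzero entries, then
$$\max_{q\in\mathcal Q}\langle q,l\rangle=m\sum_il_i,\qquad m:=\frac{1-\theta}n+\frac\theta k\ge\max\Big\{\frac1n,\frac{\theta}{2J}\Big\}. \tag{12}$$

**The losses.** Put $c=m\kappa/4$, and let $r\in(0,1)$ solve $c(1-r)^2=r$. Choose $a>0$ so that $a^2\sum_{t=1}^{2J-1}r^{2t}=1$. Choose $\sigma>0$ so small that $J\sigma^2\le\varepsilon$ and $4cJ(a+2)\sigma\le\varepsilon$. Finally, choose an integer $M\ge8J(nJ+1)/\sigma^2$.

Index the coordinates of $w$ by pairs $(t,j)\in[2J-1]\times[M]$. Draw $j_1,\dots,j_{2J-1}\in[M]$ and $i_1,\dots,i_{2J}\in[n]$ independently and uniformly. Write $u_t=w_{t,j_t}$ for $1\le t<2J$, and set $u_0=a$ and $u_{2J}=0$. Let $b_t=1$ for $t<2J$ and $b_{2J}=1-r$. Define
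$$\ell_i(w)=\frac\kappa4\sum_{t:\,i_t=i}b_t\,\phi(u_{t-1}-u_t),\qquad \phi(y)=\frac12\max\{|y|-2\sigma,0\}^2 .$$
We call the summand with index $t$ *link $t$*.

The function $\phi$ is convex and $1$-smooth, and the linear part of the map $w\mapsto(u_{t-1}-u_t)_t$ has operator norm at most $2$. So each $\ell_i$ is convex and $\kappa$-smooth. At most $k$ of the losses are nonzero, so (12) gives
$$F(w)=c\sum_{t=1}^{2J}b_t\,\phi(u_{t-1}-u_t)+\frac12\|w\|^2 .$$

### C.2 Accurate Points Reach the Middle of the Chain

**Lemma 10.** *If $\|w\|\le1$ and $|u_t|\le\sigma$ for all $t\ge J$, then $F(w)-F_\star>\varepsilon$.*

*Proof.* Write $r=e^{-\lambda}$, so that $e^\lambda+e^{-\lambda}=2+1/c$. Then $\lambda\le\ln(2+1/c)$ and $\lambda\le c^{-1/2}$. Using (12), $\kappa\ge1$ and $n\ge2$,
$$\lambda\le\min\Big\{4\ln n,\ 2\sqrt{n/\kappa},\ \sqrt{8J/(\theta\kappa)}\Big\}.$$
We claim that $(J-1)\lambda\le\Lambda_0/4$. This is trivial if $J=1$. Otherwise $J-1\le X/16$ and $8J\le X$. According to which term attains the maximum in $X$, the corresponding bound on $\lambda$ gives $(J-1)\lambda\le\Lambda_0/4$, $\Lambda_0/8$ or $\Lambda_0/16$. This proves the claim, and so $r^{2(J-1)}\ge\sqrt\varepsilon$.

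Let $F_0$ be $F$ with $\phi(y)$ replaced by $y^2/2$. Since $0\le y^2/2-\phi(y)\le2\sigma|y|$, the choice of $\sigma$ gives $0\le F_0-F\le\varepsilon$ on the unit ball.

Let $w^\circ$ have $u_t^\circ=ar^t$ for $1\le t<2J$, and all other coordinates zero. Then $\|w^\circ\|=1$. The choices of $r$ and $b_{2J}$ give $\nabla F_0(w^\circ)=0$. Because $u_t^\circ$ is decreasing in $t$,
$$\sum_{t=J}^{2J-1}(u_t^\circ)^2=r^{2(J-1)}\sum_{t=1}^{J}(u_t^\circ)^2\ge\frac{\sqrt\varepsilon}2 .$$
For $t\ge J$ we have $(u_t-u_t^\circ)^2\ge\frac12(u_t^\circ)^2-\sigma^2$. Hence $\|w-w^\circ\|^2\ge\sqrt\varepsilon/4-\varepsilon$. By strong convexity of $F_0$,
$$F(w)-F_\star\ge F_0(w)-F_0(w^\circ)-\varepsilon\ge\frac{\sqrt\varepsilon}8-\frac{3\varepsilon}2>\varepsilon,$$
where the last step uses $\varepsilon\le1/500$. ∎

### C.3 Completing the Proof

Condition on the random seed of the algorithm, so that it is deterministic. Run it against an *idealized oracle* that keeps a counter $\mathsf c$, initially $0$. On a query $(i,w)$, this oracle first increments $\mathsf c$ if $i=i_{\mathsf c+1}$. It then returns the value and gradient of the sum of those links of $\ell_i$ whose index is at most the updated counter. The run stops if $\mathsf c$ reaches $J$. Consider two events in this run.

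- $\mathcal A_1$: the counter reaches $J$.
- $\mathcal A_2$: some query point or the output, produced while the counter equals $\mathsf c$, has $|u_t|>\sigma$ for some $t>\mathsf c$.

*Bounding $\mathcal A_1$.* For $t\le J$, call stage $t$ *fast* if the counter moves from $t-1$ to $t$ within $n/8$ queries. Fix all the random indices except $i_t$. The queries made while the counter equals $t-1$ form an initial segment of a fixed sequence, and they end at the first query of index $i_t$. So stage $t$ is fast with probability at most $1/8$. There are at most $nJ/16$ queries in total, so on $\mathcal A_1$ at least $J/2$ stages are fast. By Markov's inequality, $\Pr(\mathcal A_1)\le1/4$.

*Bounding $\mathcal A_2$.* Fix $t<2J$ and all the random indices except $j_t$. The points produced while the counter is below $t$ do not depend on $j_t$. There are at most $nJ+1$ of them. Each lies in the unit ball, so it has at most $\sigma^{-2}$ coordinates exceeding $\sigma$ in absolute value. A union bound over $t$ gives
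$$\Pr(\mathcal A_2)\le\frac{2J(nJ+1)}{M\sigma^2}\le\frac14 .$$

*Comparing the two oracles.* Suppose neither event occurs, and consider a query $(i,w)$ made when the counter equals $\mathsf c$. Every link with index at least $\mathsf c+2$ has argument at most $2\sigma$ in absolute value, so its value and gradient vanish. Link $\mathsf c+1$ belongs to $\ell_i$ exactly when the counter is incremented. The idealized answer therefore equals the true answer. By induction, the true run coincides with the idealized run.

The final counter is at most $J-1$, so the output has $|u_t|\le\sigma$ for all $t\ge J$. By Lemma 10, its suboptimality exceeds $\varepsilon$. This happens with probability at least $1/2$. ∎
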